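# Belief Propagation Gives Smooth Eigenvalue Statistics of Wishart Matrices with Independent Components to Order 1/N under Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation estimates the eigenvalue distribution of a Wishart matrix $XX^{\rm T}$ from the squared components of a single realization of $X=(x_{i\mu}/\sqrt N)\in\mathbb R^{N\times p}$. We prove that its root-mean-square error on smooth, compactly supported test functions is $O(1/N)$ whenever $p/N$ is bounded and the $x_{i\mu}$ are independent, with bounded second moments and means $O(N^{-1/2})$. The distributions may depend on the position and on $N$. Sparse matrices and components of infinite fourth moment are therefore included, although their eigenvalue distributions can fluctuate on scales as large as $N^{-1/2}$. If the components are also centered and have uniformly integrable squares, then $N$ times the error is asymptotically Gaussian, with parameters that depend only on the variances. This gives a central limit theorem for i.i.d. components under finite variance alone, and shows that the rate $1/N$ is optimal.

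## I. Introduction

The eigenvalues of Wishart matrices are used in statistics, communication theory and mathematical finance, where the data are often inhomogeneous, sparse or heavy-tailed. The classical theory approximates their distribution by a nonrandom law. Marčenko and Pastur found this law for i.i.d. components [1]. Hachem, Loubaton, and Najim treated variance profiles [2], and Ajanki, Erdős, and Krüger analyzed the resulting self-consistent equation [3]. Bai and Silverstein, and later Lytova and Pastur, showed for i.i.d. components with four moments that the error is Gaussian and of order $1/N$ [4,5]. Without four moments the fluctuations can be much larger, and then no nonrandom law achieves this accuracy.

Statistical mechanics offers an approximation that depends on the given matrix. Rogers, Pérez Castillo, Kühn, and Takeda derived cavity equations for a single sparse matrix [6]. Shinzato proposed a dense form of these belief propagation equations for Wishart matrices of large but finite size, as a method that needs neither self-averaging nor knowledge of the variances [7]. Such algorithms agree well with numerical diagonalization; see Ref. [8] for a recent account. To our knowledge, their accuracy on a single matrix has not been determined for general distributions.

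Our goal is to determine it for independent components. We show that two moments suffice for an error of order $1/N$ on smooth test functions, uniformly over the distributions of the components. Thus belief propagation reproduces every fluctuation larger than $1/N$, whether it comes from sparsity or from heavy tails. For centered components with uniformly integrable squares we also identify the remaining error.

Section II defines the algorithm, reviews earlier work, and states the results. Section III proves a stability estimate for the message equations. Section IV bounds the error, and Section V finds its distribution. Section VI gives applications, including an error bound for the iteration of Ref. [7]. Section VII lists open questions.

## II. Eigenvalue distributions and messages

### A. Green's functions and belief propagation

Put $n=N+p$ and
$$H=\begin{pmatrix}0&X\\X^{\rm T}&0\end{pmatrix}.\tag{1}$$
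The proofs do not use the block structure. We therefore let $H=(h_{ij})$ be any real symmetric $n\times n$ matrix with zero diagonal, and call its indices vertices. For $\eta=\operatorname{Im}z>0$, the belief propagation equations [6] are
$$m_{i\to j}=\Big(z-\sum_{k\ne j}h_{ik}^2m_{k\to i}\Big)^{-1},\qquad g_i=\Big(z-\sum_kh_{ik}^2m_{k\to i}\Big)^{-1}.\tag{2}$$
The first equation maps the product of the half discs $\{\operatorname{Im}m<0,\ |m|<2/\eta\}$ into a compact subset of itself. By the Earle–Hamilton theorem, used as in Ref. [9], there is a unique solution with $\operatorname{Im}m<0$, and iteration converges to it. From $g_i^{-1}=m_{i\to j}^{-1}-h_{ij}^2m_{j\to i}$ we obtain
$$g_im_{j\to i}=g_jm_{i\to j}.\tag{3}$$

By the Schur complement formula, $g_i$ is a diagonal Green's function of the universal covering tree of the weighted graph $H$. Hence $g_i(z)=\int(z-x)^{-1}\nu_i(dx)$ for a symmetric, compactly supported probability measure $\nu_i$. With $\nu=\sum_i\nu_i$, define the unnormalized error
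$$\mathcal E(\phi)=\operatorname{Tr}\phi(H)-\int\phi\,d\nu,\qquad \Phi(z)=\mathcal E\big(\log(z-\cdot)\big).$$
Logarithms are principal, and $\Phi'(z)=\operatorname{Tr}(z-H)^{-1}-\sum_ig_i(z)$.

For the matrix (1), let $\rho_{\rm BP}$ be the image of $N^{-1}\sum_{i\le N}\nu_i$ under $x\mapsto x^2$. By Eq. (3), the quantities $zg_i-1=\sum_kh_{ik}^2g_im_{k\to i}$ have the same sum over rows as over columns. So the column measures add up to the row measures plus mass $p-N$ at zero, and
$$\mathcal E(\phi)=\operatorname{Tr}f(XX^{\rm T})-N\int f\,d\rho_{\rm BP},\qquad f(\lambda)=\phi(\sqrt\lambda)+\phi(-\sqrt\lambda).\tag{4}$$
A bounded $\mathcal E$ thus means an error $O(1/N)$ in the eigenvalue distribution.

### B. Previous studies

Bordenave and Lelarge justified the cavity recursion in the limit for locally tree-like graphs [10]. This corresponds to $\mathcal E=o(n)$. The statistic $\operatorname{Tr}\phi(H)$ itself fluctuates on the scale $\sqrt n$ for sparse matrices [11,12], and on the scale $n^{1-\beta/4}$ for Wigner matrices with tail index $2<\beta<4$ [13].

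Random corrections to the self-consistent equation have been constructed for homogeneous sparse matrices [14]. These results reach much finer spectral scales than ours, but assume bounds on all moments and a mean degree of at least $n^c$. For random regular graphs of fixed degree, $\nu$ is nonrandom, and the fluctuations are bounded and governed by cycles [15]. Johnson, Chernyak, and Chertkov wrote the correction to Gaussian belief propagation as a product over closed orbits [16]. Their convergence condition, walk-summability, fails for large dense matrices at fixed $z$.

Our proof borrows three ideas. Comparison with a model built from free random variables is central to the work of Bandeira, Boedihardjo, and van Handel [17]; here the free model retains the realized magnitudes. Hyperbolic distances were used for recursions on trees by Froese, Hasler, and Spitzer [18]. Gaussian limits of cycle sums appear in the work of Aizenman, Lebowitz, and Ruelle [19] and of Anderson and Zeitouni [20].

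### C. Results

We assume that the $h_{ij}$, $i<j$, are independent and that, for some $K\ge1$,
$$E h_{ij}^2\le K/n,\qquad |Eh_{ij}|\le K/n.\tag{5}$$
For the matrix (1), this holds if $p/N$, $Ex_{i\mu}^2$ and $\sqrt N|Ex_{i\mu}|$ are bounded. For example, $X$ may be a zero–one matrix with a bounded mean number of uniformly placed ones per row. Put
$$\kappa=\max(1,1/\eta),\qquad\|\phi\|_*=\sum_{k=0}^{10}\int|\phi^{(k)}(x)|\,dx.$$

**Theorem 1.** *For independent components satisfying Eq. (5), there is a constant $C$ depending only on $K$ such that*
$$\big(E|\Phi(z)|^2\big)^{1/2}\le C\kappa^8,\qquad\big(E|\mathcal E(\phi)|^2\big)^{1/2}\le C\|\phi\|_*.$$

Next let $s_{ij}=Eh_{ij}^2$, and let $q$ be the solution of $q_i=(z-\sum_ks_{ik}q_k)^{-1}$ with $\operatorname{Im}q_i<0$. A *cycle* is an unoriented simple cycle of length at least three. For a cycle or a self-avoiding path $\gamma$, put
$$y_\gamma=\prod_{\text{vertices }i\in\gamma}q_i\prod_{\text{edges }ij\in\gamma}h_{ij}.$$

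**Theorem 2.** *Suppose in addition that $Eh_{ij}=0$ and that the variables $nh_{ij}^2$ are uniformly integrable over $i,j,n$. For fixed $z$ with $\eta>2\sqrt K$, as $n\to\infty$,*
$$\Phi(z)=-2\sum_{\text{cycles }\gamma}y_\gamma-\sum_{\text{cycles }\gamma}Ey_\gamma^2+o(1)\quad\text{in }L^2.\tag{6}$$
*For real $\phi$ with $\|\phi\|_*<\infty$, the Lévy distance between the law of $\mathcal E(\phi)$ and a normal law tends to zero. The mean and variance of this normal law are bounded and depend only on $\phi$ and $(s_{ij})$.*

**Theorem 3.** *Let the $x_{i\mu}$ be i.i.d. with a fixed law of mean $0$ and variance $1$, and let $p/N\to\alpha\in(0,\infty)$. For real, compactly supported $f\in C^{10}$, write $f(1+\alpha+2\sqrt\alpha\cos\theta)=\sum_{k\ge0}\hat f_k\cos k\theta$. Then*
$$\operatorname{Tr}f(XX^{\rm T})-N\int f\,d\rho_{\rm BP}\ \Longrightarrow\ \mathcal N\Big(\frac12\sum_{k\ge2}\hat f_{2k},\ \frac12\sum_{k\ge2}k\hat f_k^2\Big).\tag{7}$$

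The fourth moment does not appear in Eq. (7), and it may be infinite. For random signs, $\rho_{\rm BP}$ and all squared components are nonrandom. Theorem 3 therefore shows that no estimate based on the squares can improve the order in Theorem 1.

## III. Stability analysis

### A. Matrices with unitary components

Let $\mathcal A$ be the von Neumann algebra of the free group with generators $u_{ij}$, $i<j$. Its trace $\tau$ equals $1$ on the identity and $0$ on all other group elements. We write $\|A\|$ for the operator norm and $\|A\|_r=(\tau|A|^r)^{1/r}$. The rank of an element is the trace of its support projection. It obeys the usual rules for normalized matrix rank.

A *decoration* is a nonrandom family of unitaries $U_{ij}=U_{ji}^*$ in $\mathcal A$. Put
$$H^U=(h_{ij}U_{ij}),\qquad R=(z-H^U)^{-1},\qquad L(H,U)=(\operatorname{Tr}\otimes\tau)\log(z-H^U).$$
The trivial decoration $U_{ij}=1$ gives $H$. For the free decoration $U_{ij}=u_{ij}$, the product along a closed walk is the identity exactly when the walk lifts to a closed walk on the covering tree. In that case $\tau R_{ii}=g_i$. Therefore
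$$\Phi=L(H,1)-L(H,u).$$

A superscript $(i)$ means that row and column $i$ of $H$ are set to zero, which preserves Eq. (5). The Schur complement formula gives $R_{ii}=W_i^{-1}$, where
$$W_i=z-\sum_{k,l}h_{ik}h_{il}U_{ik}R^{(i)}_{kl}U_{li},\qquad\operatorname{Im}W_i\ge\eta.$$
Moreover,
$$L(H,U)-L(H^{(i)},U)=\tau\log W_i-\log z.\tag{8}$$
Indeed, block inversion shows that both sides have derivative $\tau(W_i^{-1}\partial_zW_i)-1/z$, and both vanish as $z\to\mathrm i\infty$.

We shall use
$$\sum_l\|R_{kl}\|_2^2\le\eta^{-2},\qquad\sum_k\|R_{kk}-R_{kk}^{(j)}\|_1\le4/\eta.\tag{9}$$
The first bound follows from $\|R\|\le1/\eta$. For the second, $R-R^{(j)}$ has norm at most $2/\eta$ and rank at most $2$ with respect to $\operatorname{Tr}\otimes\tau$, and taking the diagonal does not increase the trace norm.

For fixed vectors $v_k$ in a Hilbert space, Eq. (5) gives $E\|\sum_kh_{ik}v_k\|^2\le(K+K^2)n^{-1}\sum_k\|v_k\|^2$. If $I$ is a uniformly random set of vertices, then
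$$\sum_{k\ne l}h_{ik}h_{il}v_{kl}=4E_I\sum_{k\in I,\,l\notin I}h_{ik}h_{il}v_{kl}.\tag{10}$$
Applying the linear bound twice yields
$$E\Big\|\sum_{k\ne l}h_{ik}h_{il}v_{kl}\Big\|^2\le\frac C{n^2}\sum_{k\ne l}\|v_{kl}\|^2.\tag{11}$$

### B. Approximate message equations

Put $M_{i\to j}=R_{ii}^{(j)}$. We also allow $j=0$, meaning that no vertex is removed, so that $M_{i\to0}=R_{ii}$ and $m_{i\to0}=g_i$. Then
$$M_{i\to j}^{-1}=z-\sum_{k\ne j}h_{ik}^2U_{ik}M_{k\to i}U_{ki}-\Omega'-\Omega'',\tag{12}$$
where
$$\Omega'=\sum_{k\ne l;\ k,l\ne j}h_{ik}h_{il}U_{ik}R_{kl}^{(ij)}U_{li},\qquad\Omega''=\sum_{k\ne j}h_{ik}^2U_{ik}\big(R_{kk}^{(ij)}-R_{kk}^{(i)}\big)U_{ki}.$$
We measure the residual by $\epsilon_{i\to j}=\eta^{-2}\|\Omega'\|_2^2+\eta^{-1}\|\Omega''\|_1$. It does not depend on $h_{ij}$. The resolvents in it are independent of row $i$, so Eqs. (9) and (11) give
$$E\epsilon_{i\to j}\le C\kappa^4/n.\tag{13}$$

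### C. Stability without a bound on the rows

Under Eq. (5) the row norms can be very large, so we cannot rely on a uniform contraction rate for Eq. (2). Instead we measure the error by a quantity that satisfies a linear inequality, and sum this inequality exactly.

For positive invertible $B$, put
$$[A\,|\,B]=\tau(A^*B^{-1}A)=\sup_Y\{2\operatorname{Re}\tau(Y^*A)-\tau(Y^*BY)\}.$$
This expression is decreasing in $B$, jointly homogeneous of degree one, and jointly subadditive. For a projection $P$ and an invertible $M$,
$$[A|B]=[AP|B]+[A(1-P)|B],\qquad[MA\,|\,MBM^*]=[A|B].\tag{14}$$
Also, for projections $P_k$ and scalars with $\eta|m_k|^2\le|\operatorname{Im}m_k|$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_kh_{ik}^2m_kP_k\Big\|_2^2\le\frac1\eta\Big(\sum_kh_{ik}^2|\operatorname{Im}m_k|\Big)\Big(\sum_kh_{ik}^2\tau P_k\Big).\tag{15}$$
All $m_{i\to j}$ and $g_i$ satisfy this condition on the scalars.

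**Proposition 4.** *For every realization of $H$ and every decoration, there are projections $P_i$ such that the numbers*
$$\delta_i=\eta^{-1}\big[R_{ii}-g_i(1-P_i)\,\big|\,-\operatorname{Im}R_{ii}\big]+\eta^{-2}\tau P_i$$
*satisfy*
$$\sum_i\delta_i\le C\kappa^4\Big(\sum_i\epsilon_{i\to0}+\sum_{i\ne j}h_{ij}^2\epsilon_{i\to j}\Big).\tag{16}$$

By Eq. (13), the right side has expectation at most $C\kappa^8$. Note also that $\|R_{ii}-g_i\|_2^2\le2\delta_i$, because $\|R_{ii}\|$ and $|g_i|$ are at most $1/\eta$.

*Proof.* Fix $i\to j$, with $j=0$ allowed. Abbreviate $M=M_{i\to j}$, $m=m_{i\to j}$, $W=M^{-1}$, $w=1/m$, $\epsilon=\epsilon_{i\to j}$ and $\Omega=\Omega'+\Omega''$.

*Removing the large part of the residual.* Let $Q$ be the join of the spectral projections $\mathbf 1(|\Omega'|>\eta/4)$ and $\mathbf 1(|\Omega''|>\eta/4)$. Then
$$\tau Q\le16\epsilon,\qquad\|\Omega(1-Q)\|\le\eta/2,\qquad\|\Omega(1-Q)\|_2^2\le2\|\Omega'\|_2^2+\tfrac\eta2\|\Omega''\|_1\le2\eta^2\epsilon.$$
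Let $Z=(\operatorname{Im}\Omega-\eta/2)_+$. Its support meets the range of $1-Q$ only in zero, so its rank is at most $\tau Q$. By Eq. (12),
$$B:=\operatorname{Im}W+Z\ \ge\ \frac\eta2+\sum_{k\ne j}h_{ik}^2U_{ik}(-\operatorname{Im}M_{k\to i})U_{ki}.\tag{17}$$
Let $P=P_{i\to j}$ be the join of $Q$ and the right support of $ZB^{-1}(w-W)$. Then $\tau P\le32\epsilon$. The element $A=(w-W)(1-P)$ satisfies $ZB^{-1}A=0$, and hence $(\operatorname{Im}W)^{-1}A=B^{-1}A$.

*A linear inequality.* Having chosen all the projections, define
$$a_{i\to j}=M-m(1-P),\qquad D_{i\to j}=[a_{i\to j}\,|\,-\operatorname{Im}M],\qquad t_i=\sum_kh_{ik}^2\tau P_{k\to i}.$$
We have $a_{i\to j}=M(mA+P)$ and $-\operatorname{Im}M=M(\operatorname{Im}W)M^*$. Since $\operatorname{Im}W\ge\eta$, Eq. (14) gives
$$D_{i\to j}=|m|^2[A|B]+[P|\operatorname{Im}W]\le|m|^2[A|B]+32\epsilon/\eta.$$
Subtracting Eq. (12) from the reciprocal of Eq. (2), we find
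$$w-W=\sum_{k\ne j}h_{ik}^2U_{ik}a_{k\to i}U_{ki}+\Big(\Omega-\sum_{k\ne j}h_{ik}^2m_{k\to i}U_{ik}P_{k\to i}U_{ki}\Big).$$
Pair the terms of the first sum with those in Eq. (17), and the parenthesis with $\eta/2$. Subadditivity and Eq. (15) give
$$[A|B]\le\sum_{k\ne j}h_{ik}^2D_{k\to i}+8\eta\epsilon+4\eta^{-2}t_i\operatorname{Im}w.$$
Since $|m|\le1/\eta$ and $\operatorname{Im}w\le\operatorname{Im}g_i^{-1}$,
$$D_{i\to j}\le|m_{i\to j}|^2\Big(\sum_{k\ne j}h_{ik}^2D_{k\to i}+\frac{4t_i}{\eta^2}\operatorname{Im}g_i^{-1}\Big)+\frac{40}\eta\epsilon_{i\to j}.\tag{18}$$

*Summation.* Introduce the weights
$$\omega_{i\to0}=1,\qquad\omega_{i\to j}=\eta^{-1}h_{ij}^2|g_j|^2\operatorname{Im}m_{j\to i}^{-1}\le\eta^{-2}h_{ij}^2\quad(j\ne0).$$
By Eq. (3), $\omega_{i\to j}|m_{i\to j}|^2=\eta^{-1}|g_i|^2h_{ij}^2|\operatorname{Im}m_{j\to i}|$ for $j\ne0$. Taking imaginary parts in Eq. (2), and including $j=0$ in the sums, we obtain
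$$h_{ik}^2\sum_{j\ne k}\omega_{i\to j}|m_{i\to j}|^2=\omega_{k\to i},\qquad\sum_j\omega_{i\to j}|m_{i\to j}|^2=\eta^{-1}|g_i|^2\operatorname{Im}g_i^{-1}.$$
Multiply Eq. (18) by $\omega_{i\to j}$ and sum. All the $D$'s are finite. By the first identity, every term $\omega_{k\to i}D_{k\to i}$ with $i\ne0$ cancels. The second identity, together with $|g_i|\operatorname{Im}g_i^{-1}\le1$, leaves
$$\sum_iD_{i\to0}\le\frac{40}\eta\sum_i\epsilon_{i\to0}+\frac{40}{\eta^3}\sum_{i\ne j}h_{ij}^2\epsilon_{i\to j}+\frac4{\eta^3}\sum_it_i.$$
Take $P_i=P_{i\to0}$ and use $\tau P_{i\to j}\le32\epsilon_{i\to j}$. ∎

## IV. Finite-size error

### A. Contribution of one vertex

Write $W_i=V_i-\Omega_i$, where
$$V_i=z-\sum_kh_{ik}^2U_{ik}R_{kk}^{(i)}U_{ki},\qquad\Omega_i=\sum_{k\ne l}h_{ik}h_{il}U_{ik}R_{kl}^{(i)}U_{li}.$$
We compare $V_i$ with a scalar that does not depend on the decoration:
$$w_i=z-\sum_kh_{ik}^2g_k^{(i)},\qquad d_i=\frac{[V_i-w_i\,|\,\operatorname{Im}V_i]}{\operatorname{Im}w_i}.$$
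For a set $J$ of vertices, put $\Sigma_J=\sum_{k\in J}h_{ik}^2U_{ik}(R_{kk}^{(i)}-g_k^{(i)})U_{ki}$. Apply Proposition 4 to $H^{(i)}$, and split each difference as $\{R_{kk}-g_k(1-P_k)\}-g_kP_k$. Subadditivity and Eq. (15), used as above, give
$$[\Sigma_J\,|\,\operatorname{Im}V_i]\le\operatorname{Im}w_i\sum_{k\in J}h_{ik}^2\delta_k^{(i)}.\tag{19}$$
The numbers $\delta_k^{(i)}$ are fixed once $H^{(i)}$ is given. Averaging first over row $i$, and then using Eqs. (16), (9) and (11), we get
$$Ed_i\le C\kappa^8/n,\qquad E\|\Omega_i\|_2^2\le C\kappa^2/n.\tag{20}$$

Appendix A proves the deterministic estimates
$$\|V_i^{-1}-w_i^{-1}\|_2\le\frac{\sqrt{d_i}}\eta,\qquad|\tau\log V_i-\log w_i|\le\pi\sqrt{d_i},\qquad\Big|\tau\log V_i-\log w_i-\frac{\tau V_i-w_i}{w_i}\Big|\le d_i.\tag{21}$$
For $0\le t\le1$ we have $\operatorname{Im}(V_i-t\Omega_i)\ge\eta$, and
$$\begin{aligned}\tau\log W_i-\tau\log V_i&=-\int_0^1\tau\big((V_i-t\Omega_i)^{-1}\Omega_i\big)dt\\&=-\tau(V_i^{-1}\Omega_i)-\int_0^1t\,\tau\big((V_i-t\Omega_i)^{-1}\Omega_iV_i^{-1}\Omega_i\big)dt.\end{aligned}\tag{22}$$
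The first line, with Eqs. (20) and (21), implies
$$E|\tau\log W_i-\log w_i|^2\le C\kappa^8/n.\tag{23}$$
The second line gives
$$\tau\log W_i=\log w_i+\frac{\tau V_i-w_i}{w_i}-\frac{\tau\Omega_i}{w_i}+r_i,\qquad|r_i|\le d_i+\frac{\sqrt{d_i}\|\Omega_i\|_2}\eta+\frac{\|\Omega_i\|_2^2}{\eta^2}.\tag{24}$$
Thus $E|r_i|\le C\kappa^8/n$. The first two terms do not depend on the unitaries $U_{ik}$ at vertex $i$, because $\tau$ is a trace.

The third term has a small mean, even for asymmetric distributions:
$$\big|E[\tau\Omega_i/w_i]\big|\le C\kappa^4/n.\tag{25}$$
To see this, condition on $H^{(i)}$. Then $\tau\Omega_i=\sum_{k\ne l}h_{ik}h_{il}\Gamma_{kl}$, where the scalar matrix $\Gamma_{kl}=\tau(U_{ik}R^{(i)}_{kl}U_{li})$ has norm at most $1/\eta$. Write
$$\frac1{w_i}=-\mathrm i\int_0^\infty e^{\mathrm itz}\prod_k\zeta_k\,dt,\qquad\zeta_k=\exp(-\mathrm ith_{ik}^2g_k^{(i)}).$$
The $\zeta_k$ are independent and have modulus at most one. Moreover,
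$$|E[h_{ik}\zeta_k]|\le|Eh_{ik}|+E\big[|h_{ik}|\min(2,th_{ik}^2/\eta)\big]\le\frac Kn\big(1+\sqrt{2t/\eta}\big).\tag{26}$$
For each set $I$ in Eq. (10), the expectation factorizes:
$$E\Big[\sum_{k\in I,\,l\notin I}h_{ik}h_{il}\Gamma_{kl}\prod_j\zeta_j\Big]=\sum_{k\in I,\,l\notin I}E\Big[h_{ik}\prod_{j\in I}\zeta_j\Big]\,\Gamma_{kl}\,E\Big[h_{il}\prod_{j\notin I}\zeta_j\Big].$$
The components of both vectors on the right are bounded by Eq. (26). The modulus is therefore at most $K^2(1+\sqrt{2t/\eta})^2/(n\eta)$. Integration against $e^{-t\eta}$ proves Eq. (25).

### B. Proof of Theorem 1

*Mean.* Let $U^i$ be the decoration that is free on edges meeting $\{1,\dots,i\}$ and trivial on all others. Then
$$\Phi=\sum_{i=1}^n\big(L(H,U^{i-1})-L(H,U^i)\big).\tag{27}$$
The decorations $U^{i-1}$ and $U^i$ differ only at vertex $i$. By Eq. (8), the $i$th summand is the difference of the two values of $\tau\log W_i$. The first two terms of Eq. (24) cancel in this difference. Hence $|E\Phi|\le C\kappa^8$.

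*Variance.* Let $E_i$ denote conditional expectation given $\{h_{kl}:k,l\le i\}$. Since $\Phi^{(i)}$ does not depend on row $i$,
$$\Phi-E\Phi=\sum_i(E_i-E_{i-1})(\Phi-\Phi^{(i)}),\tag{28}$$
and the summands are orthogonal. By Eq. (8), $\Phi-\Phi^{(i)}$ is the difference between the values of $\tau\log W_i$ for the trivial and free decorations. Both satisfy Eq. (23) with the same $w_i$. Thus $E|\Phi-E\Phi|^2\le C\kappa^8$, which proves the first bound.

*Test functions.* Cauchy's formula gives $(E|\Phi'(z)|^2)^{1/2}\le C\eta^{-9}$ for $\eta\le1$. The Helffer–Sjöstrand formula, with an almost analytic extension of order nine, gives
$$|\mathcal E(\phi)|\le C\int_{\mathbb R}\int_0^1\eta^9|\Phi'(x+\mathrm i\eta)|\sum_{k=0}^{10}|\phi^{(k)}(x)|\,d\eta\,dx.\tag{29}$$
Minkowski's inequality completes the proof. ∎

## V. Asymptotic distribution of the error

We now assume the hypotheses of Theorem 2 and fix $z$ with $\eta^2>4K$. Choose $\psi(T)\to0$ such that $E[nh_{ij}^2\mathbf 1(nh_{ij}^2>T)]\le\psi(T)$.

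All estimates below are uniform over vertices, over decorations, and over centered ensembles with the given $K$ and $\psi$. This class is closed under removal of a vertex. Suprema are taken over all these choices at fixed $n$, and constants may depend on $z$. We write $\|A\|_{L^r}=(E\tau|A|^r)^{1/r}$, and $A\simeq A'$ means $\|A-A'\|_{L^2}=o(n^{-1/2})$.

### A. Paths and cycles

The equation for $q$ is a contraction in the maximum norm, with constant $K/\eta^2<1/4$. Hence $q_k^{(i)}=q_k+O(1/n)$ for $k\ne i$.

By Eqs. (20) and (21), $R_{ii}-w_i^{-1}\to0$ in $L^2$. For the free decoration, this gives $g_i-w_i^{-1}\to0$. Truncation shows that
$$E\Big|\sum_k(h_{ik}^2-s_{ik})g_k^{(i)}\Big|\le\eta^{-1}\big(T/\sqrt n+2\psi(T)\big).$$
Thus $\beta_n=\sup E|g_i-q_i|$ satisfies $\beta_n\le\beta_n/4+o(1)$, and so tends to zero. Since all the inverses are bounded by $1/\eta$,
$$W_i^{-1}-q_i\to0,\qquad(V_i-t\Omega_i)^{-1}-q_i\to0\quad\text{in }L^2,\text{ uniformly in }t\in[0,1].\tag{30}$$

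Let $U_\gamma$ be the ordered product of the unitaries along $\gamma$. Put $\Pi_{kl}=\sum_\gamma y_\gamma U_\gamma$, summed over self-avoiding paths from $k$ to $l$, so that $\Pi_{kk}=q_k$. We claim that
$$\beta_n':=\sup\Big(E\sum_l\|R_{il}-\Pi_{il}\|_2^2\Big)^{1/2}\to0.\tag{31}$$
For $l\ne i$,
$$R_{il}=R_{ii}\sum_kh_{ik}U_{ik}R_{kl}^{(i)},\qquad\Pi_{il}=q_i\sum_kh_{ik}U_{ik}\tilde\Pi_{kl},$$
where $\tilde\Pi$ contains only paths avoiding $i$. Distinct paths from $k$ are orthogonal in $L^2$, and those of length $\ell$ have total squared norm at most $4^{-\ell}$. Consequently $\beta'_n$ is bounded. For the same reason the rows of $\tilde\Pi$ and $\Pi^{(i)}$, which use $q$ and $q^{(i)}$ respectively, differ by $o(1)$.

Replacing $R_{ii}$ by $q_i$ changes the row of $R$ by a squared norm of at most
$$E\Big[\|R_{ii}-q_i\|_2^2\Big(1+\eta^{-2}\sum_kh_{ik}^2\Big)\Big].$$
This tends to zero by Eq. (30), because $\sum_kh_{ik}^2$ is uniformly integrable. Averaging the remaining difference over row $i$ gives $\beta_n'\le(\sqrt K/\eta)\beta_n'+o(1)$, which proves Eq. (31).

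Equations (11) and (31) now imply
$$q_i\Omega_i\simeq\Xi_i:=\sum_{\text{cycles }\gamma\ni i}y_\gamma(U_\gamma+U_\gamma^*),\tag{32}$$
where each product starts at $i$.

We also need an integrability property of $\Xi_i$. Call the following operation *truncation*: discard cycles longer than $\ell_0$, and replace each $h_{kl}$ by the centered version of $h_{kl}\mathbf 1(nh_{kl}^2\le T)$. Distinct cycles remain orthogonal, and $E|y_\gamma|^2\le(4n)^{-|\gamma|}$. Truncation therefore changes $\sqrt n\,\Xi_i$ by an arbitrarily small amount in $L^2$, if first $\ell_0$ and then $T$ are large.

The truncated $\sqrt n\,\Xi_i$ is bounded in $L^4$. Indeed, a product of four cycles of lengths $\ell_a$ has expectation $O(n^{-\sum\ell_a/2})$. It has expectation zero unless each edge is used at least twice, and in that case there are at most $\sum(\ell_a-1)/2$ vertices besides $i$. The fourth moment of the truncated $\Xi_i$ is thus $O(n^{-2})$.

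Since $|q_i|$ is bounded below, Hölder's inequality now shows that
$$Y\Omega_i\simeq0\ \text{ and }\ \Omega_iY\simeq0\quad\text{whenever }\|Y\|\le C\text{ and }\|Y\|_{L^2}\to0.\tag{33}$$

### B. Averaging of the diagonal errors

We next improve Eq. (20) to
$$Ed_i=o(1/n).\tag{34}$$
Define
$$\theta_n=\sup\sqrt n\,\Big\|\sum_kc_kY_k(R_{kk}-g_k)Y_k^*\Big\|_{L^2},$$
where the supremum also runs over nonrandom unitaries $Y_k$ and numbers $0\le c_k\le K/n$. By Proposition 4 and the Cauchy–Schwarz inequality, $\theta=\limsup\theta_n$ is finite.

Let $J=\{k:nh_{ik}^2>T\}$. By Eq. (19),
$$d_i\le2\sum_{k\in J}h_{ik}^2\delta_k^{(i)}+2\eta^{-2}\|\Sigma_{J^c}\|_2^2.$$
The first term has expectation at most $C\psi(T)/n$. Given $H^{(i)}$, the variance of $\Sigma_{J^c}$ is at most $2T^2n^{-2}\sum_k\delta_k^{(i)}$. Its conditional mean is one of the sums in the definition of $\theta_n$. Letting $n\to\infty$ and then $T\to\infty$, we get
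$$\limsup_n\,\sup\,nEd_i\le2\eta^{-2}\theta^2.\tag{35}$$

On the other hand, Eqs. (30), (32) and (33) give
$$R_{ii}=V_i^{-1}+W_i^{-1}\Omega_iV_i^{-1}\simeq V_i^{-1}+q_i\Xi_i.$$
By Eqs. (21) and (35), it follows that $R_{ii}=w_i^{-1}+q_i\Xi_i+e_i$, with $\sqrt n\|e_i\|_{L^2}\le\sqrt2\eta^{-2}\theta+o(1)$. For the free decoration $\tau\Xi_i=0$, so $g_i-w_i^{-1}$ obeys the same bound as $e_i$. Finally, orthogonality of cycles gives
$$\Big\|\sum_kc_kq_kY_k\Xi_kY_k^*\Big\|_{L^2}^2\le\frac C{n^2}\sum_\gamma|\gamma|^2E|y_\gamma|^2=O(n^{-2}).$$
Therefore $\theta\le2\sqrt2K\eta^{-2}\theta\le\theta/\sqrt2$. So $\theta=0$, and Eq. (34) follows.

### C. Proof of Theorem 2

*Fluctuation.* The first line of Eq. (22), with Eqs. (21), (30) and (32)–(34), gives $\tau\log W_i\simeq\log w_i-\tau\Xi_i$. Comparing the trivial and free decorations, we find
$$\Phi-\Phi^{(i)}\simeq-2\sum_{\gamma\ni i}y_\gamma.$$
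The projection $E_i-E_{i-1}$ retains exactly the cycles whose largest vertex is $i$. Equation (28) therefore gives $\Phi-E\Phi=-2\sum_\gamma y_\gamma+o(1)$ in $L^2$.

*Mean.* In the same way, the second line of Eq. (22) shows that the remainder in Eq. (24) satisfies
$$Er_i=-\tfrac12E\tau\Xi_i^2+o(1/n)=-\sum_{\gamma\ni i}Ey_\gamma^2\,\big(1+\operatorname{Re}\tau U_\gamma^2\big)+o(1/n).$$
The middle expression in Eq. (26) is now at most $t\eta^{-1}(T/n)^{3/2}+\sqrt{2t/\eta}\,\psi(T)/n$ for every $T$. It is thus $o(1/n)$ for fixed $t$. By dominated convergence, the left side of Eq. (25) is $o(1/n)$.

For the decorations in Eq. (27), $\tau U_\gamma^2$ equals $1$ if every edge of $\gamma$ is trivial, and $0$ otherwise. It changes between $U^{i-1}$ and $U^i$ exactly when $i$ is the smallest vertex of $\gamma$. Summation gives $E\Phi=-\sum_\gamma Ey_\gamma^2+o(1)$, which proves Eq. (6).

*Normality.* Let $\phi$ be a real linear combination of the functions $\operatorname{Im}(z-\cdot)^{-1}$ with $\operatorname{Im}z=3\sqrt K$. The error in Eq. (6) is locally bounded in $L^2$ as a function of $z$. Cauchy's formula and dominated convergence therefore give
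$$\mathcal E(\phi)=b+\sum_\gamma b_\gamma\prod_{ij\in\gamma}h_{ij}+o(1)\quad\text{in }L^2,\qquad|b_\gamma|\le C_\phi(4K)^{-|\gamma|/2}.$$
The real numbers $b$ and $b_\gamma$ depend only on $\phi$ and the variances.

Truncate the sum as in Section V A, at an arbitrarily small cost in $L^2$, and expand a moment. A product of cycles of total length $\ell$ has expectation $O(n^{-\ell/2})$, and each edge must occur at least twice. Hence only configurations with $\ell/2$ distinct vertices contribute in the limit. In these, each vertex lies on exactly two cycles. The two cycles share both edges at that vertex, and therefore coincide. The moments thus obey Wick's formula up to $o(1)$, which proves asymptotic normality for such $\phi$.

These functions are dense in the norm $\|\cdot\|_*$. This follows from Wiener's Tauberian theorem, because $(1+d/dx)^{10}$ is an isomorphism of this Sobolev space onto $L^1$ and the Fourier transform of the Poisson kernel has no zeros. By Theorem 1, approximation in $\|\cdot\|_*$ gives approximation of $\mathcal E$ in $L^2$, uniformly in $n$. The conclusion extends to all $\phi$. As parameters of the normal law, one may take the mean and variance of $\mathcal E(\phi)$ for Gaussian components with variances $s_{ij}$. ∎

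### D. Identically distributed components; proof of Theorem 3

Theorem 2 applies. The vector $q$ takes one value on rows and another on columns. Their limits satisfy $zq_{\rm r}=1+\alpha q_{\rm r}q_{\rm c}$ and $zq_{\rm c}=1+q_{\rm r}q_{\rm c}$. Hence $\xi=\sqrt\alpha\,q_{\rm r}q_{\rm c}$ obeys
$$z^2=1+\alpha+\sqrt\alpha(\xi+\xi^{-1}),\qquad|\xi|<1.$$
For $k\ge2$, there are $(1+o(1))N^kp^k/(2k)$ bipartite cycles of length $2k$. By Eq. (6), the limiting mean of $\Phi(z)$ and the limiting bilinear covariance of $\Phi(z)$ and $\Phi(z')$ are
$$-\sum_{k\ge2}\frac{\xi^{2k}}{2k},\qquad2\sum_{k\ge2}\frac{(\xi\xi')^k}k.$$
Complex conjugation extends these formulas to the lower half plane.

In Eq. (4), $\Phi(z)$ corresponds to $f(\lambda)=\log(z^2-\lambda)$, for which $\hat f_k=-2\xi^k/k$ when $k\ge1$. The two expressions above therefore agree with Eq. (7). By Cauchy's formula, the same holds on the dense family of Section V C.

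The $C^4$ norm of $\phi(\sqrt\lambda)+\phi(-\sqrt\lambda)$ on a bounded interval is at most $C\|\phi\|_*$, so $|\hat f_k|\le Ck^{-4}\|\phi\|_*$. Both parameters in Eq. (7) are thus continuous in $\phi$, and the formula extends by density. Take $\phi(x)=f(x^2)/2$. ∎

## VI. Applications

### A. Counting eigenvalues

At any fixed resolution and in any bounded window, belief propagation misplaces only a bounded number of eigenvalues. Let $\mathcal N_H(F)$ be the number of eigenvalues of $H$ in $F$, and let $F^r$ be the $r$-neighborhood of $F$.

**Corollary 5.** *Assume the hypotheses of Theorem 1, and let $0<r\le1\le\Lambda$. There is a random variable $\mathcal Z$ with $(E\mathcal Z^2)^{1/2}\le C\Lambda r^{-10}$ such that, simultaneously for all Borel sets $F\subset[-\Lambda,\Lambda]$,*
$$\mathcal N_H(F)\le\nu(F^r)+\mathcal Z,\qquad\nu(F)\le\mathcal N_H(F^r)+\mathcal Z.$$

*Proof.* Mollification gives $\mathbf 1_F\le\phi\le\mathbf 1_{F^r}$ with $|\phi^{(k)}|\le Cr^{-k}$. By Eq. (29), we may take
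$$\mathcal Z=Cr^{-10}\int_{-2\Lambda}^{2\Lambda}\int_0^1\eta^9|\Phi'(x+\mathrm i\eta)|\,d\eta\,dx.\qquad∎$$

### B. The dense iteration

The algorithm of Ref. [7] keeps one message per vertex:
$$\chi_i=\Big(z-\sum_kh_{ik}^2\chi_k\Big)^{-1},\qquad\operatorname{Im}\chi_i<0.\tag{36}$$
In the notation of that paper, the spectral parameter is $z^2$, with $\chi_{wk}=\chi_k/z$ on rows and $\chi_{u\mu}=-z\chi_\mu$ on columns.

**Corollary 6.** *Under the hypotheses of Theorem 1,*
$$E\Big|\operatorname{Tr}(z-H)^{-1}-\sum_i\chi_i\Big|\le C\kappa^9+10\eta^{-5}\sum_{i<j}Eh_{ij}^4.$$
*In particular, the dense iteration gives the normalized Green's function to order $1/N$ at fixed $z$ if the $x_{i\mu}$ also have bounded fourth moments.*

*Proof.* Replace the generators $u_{ij}$ by free standard circular elements $c_{ij}=c_{ji}^*$. The resulting matrix is an operator-valued semicircular element with covariance $B\mapsto\operatorname{diag}(\sum_kh_{ik}^2B_{kk})$. By the standard equation for its Cauchy transform [9,21], its diagonal Green's functions have traces $\chi_i$.

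Make the replacements one edge at a time, as in Lindeberg's method. Let $R$ be the resolvent without the edge $ij$, and let $\tilde R$ be the resolvent with it. The perturbation $Y$ has entries $h_{ij}a$ and $h_{ij}a^*$, with $a=u_{ij}$ or $a=c_{ij}$. Expand
$$\tilde R=\sum_{k=0}^3(RY)^kR+(RY)^4\tilde R.$$
The odd terms have zero trace, since $a$ is free from the entries of $R$ and has the same $*$-distribution as $-a$. The quadratic terms agree for the two choices, since freeness gives $\tau(aAa^*B)=\tau A\,\tau B$ and $\tau(aAaB)=0$. The trace of the remainder is at most $2\eta^{-5}h_{ij}^4\|a\|^2$ in modulus, where $\|a\|$ is $1$ or $2$. Hence $|\sum_i(\chi_i-g_i)|\le10\eta^{-5}\sum_{i<j}h_{ij}^4$. Now apply Theorem 1 and Cauchy's formula to $\Phi'$. ∎

The additional term is needed. The fourth moments of the two spectral measures differ by exactly $2\sum_{i<j}h_{ij}^4$, which is of order $N$ for sparse matrices. For these, Eq. (2) must be used.

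### C. Correlated components

The constant in Theorem 1 depends only on $K$. The theorem therefore remains true if the components are independent and satisfy Eq. (5) conditionally on auxiliary variables, such as bounded random volatilities.

It does not extend to the general Kronecker covariances considered in Ref. [7]. Let the $x_{i\mu}$ be random signs, with rows repeated in identical pairs and otherwise independent, and let $p/N\to\alpha>1$. The covariance is a Kronecker product, and at least half of the eigenvalues of $XX^{\rm T}$ vanish. Equations (2) and (36) see only the squares, so they return the same output as for independent signs. This output converges to the Marčenko–Pastur law, which has no mass near zero.

## VII. Summary and future work

For independent components satisfying the two-moment condition (5), belief propagation on a single realization gives smooth linear eigenvalue statistics with an error that stays bounded as the matrix grows. For centered components with uniformly integrable rescaled squares, the error is a sum over cycles and is asymptotically Gaussian. Its limiting law depends only on the variances.

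Several questions remain. Lévy matrices of infinite variance, in their natural scaling, do not satisfy Eq. (5). For sparse matrices of bounded mean degree we have bounded the error but have not found its distribution, which should involve Poisson numbers of short cycles. The powers of $\eta$ and the number of derivatives are not optimized, and the finest spectral scale on which the algorithm remains accurate is open. Finally, for correlated components it is natural to ask whether matrix-valued messages achieve the same accuracy.

## Appendix A: Expansions of the logarithm

We prove Eq. (21), omitting the index $i$. Put $\Delta=V-w$ and $V_t=w+t\Delta$. Then $B_t=\operatorname{Im}V_t$ is bounded below by both $t\operatorname{Im}V$ and $(1-t)\operatorname{Im}w$. Factoring out the imaginary part gives
$$V_t^{-1}=B_t^{-1/2}C_tB_t^{-1/2},\qquad\|C_t\|\le1.$$

At $t=1$ this yields $\|V^{-1}\Delta\|_2^2\le d\operatorname{Im}w/\eta$. Since $V^{-1}-w^{-1}=-w^{-1}V^{-1}\Delta$, the first estimate follows.

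Next, $\frac{d}{dt}\tau\log V_t=\tau(V_t^{-1}\Delta)$, and
$$|\tau(V_t^{-1}\Delta)|\le\|B_t^{-1/2}\|\,[\Delta|B_t]^{1/2}\le\sqrt{\frac d{t(1-t)}}.$$
Integration gives the second estimate.

Finally,
$$\tau\log V-\log w-\frac{\tau\Delta}w=-\frac1w\int_0^1t\,\tau(\Delta V_t^{-1}\Delta)\,dt.$$
The element $\Delta\Delta^*-\Delta^*\Delta$ is a multiple of the commutator of $\operatorname{Re}V$ and $\operatorname{Im}V$. Its trace against $(\operatorname{Im}V)^{-1}$ vanishes, so $[\Delta^*|\operatorname{Im}V]=[\Delta|\operatorname{Im}V]$. Hence
$$t\,|\tau(\Delta V_t^{-1}\Delta)|\le t\,[\Delta^*|B_t]^{1/2}[\Delta|B_t]^{1/2}\le d\operatorname{Im}w,$$
which gives the third estimate.
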